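# AVERAGE SAMPLING IN TENSOR-PRODUCT SHIFT-INVARIANT SPACES: DIMENSION-FREE BOUNDS UP TO BEURLING'S CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the stability of non-uniform average sampling depends on the number $d$ of variables. The signal space is the $d$-fold tensor power of a univariate space $V\subset L^p$, $1<p<\infty$. Here $V$ is either a Paley–Wiener space, or is generated by a $p$-frame of $C^2$ functions that lie, with two derivatives, in $W(L^1)$. Let $\sigma$ be the vector-valued Bernstein constant of $V$. Suppose that the averaging functionals are positive, and that the covering radius and the averaging radius, measured in $\ell^{p/(p-1)}$, add up to at most $(1-\delta)\pi/(2\sigma d^{1/p})$. We prove that the weighted sampling inequality then holds with constants independent of $d$: for every $d$ in the band-limited case, and for all large $d$ in general. The constant $\pi/2$ is sharp for band-limited functions and asymptotically sharp for splines of high order. For $p=2$ we obtain iterative reconstruction with a rate and a noise bound independent of $d$.

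*Key words and phrases.* Irregular sampling, average sampling, Beurling's covering theorem, dimension-free estimates, contact sets.

## 1. Introduction

A function $f$ in a shift-invariant space can be recovered from local averages $\psi_j(f)=\int f\,d\psi_j$ taken near the points of a set $X=\{x_j\}\subset\mathbb R^d$, provided that the covering radius $\gamma$ of $X$ and the radius $a$ of the averages are small. Aldroubi, Sun and Tang [5] proved this for spaces generated by $p$-frames, using the approximation-projection (A-P) algorithm of [3]. They also made the smallness condition explicit. Their Theorem 3.5 bounds the rate of convergence by

$$3^dB\,\|\mathrm P\|_{op}\big(\gamma+M(6^d+1)a\big)\max_i\big\||\nabla\phi_i|\big\|_{W(L^1)}. \tag{1.1}$$

Here the $\phi_i$ are the generators, $B$ is a frame constant, $\mathrm P$ is a projection onto the space, and $M$ bounds the total variation of the $\psi_j$.

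The factors $3^d$ and $6^d$ suggest a question. Keep a univariate space fixed, take its tensor powers, and let $d$ grow. *How large can $\gamma+a$ be if the stability constants are not to deteriorate with $d$?*

### 1.1. Weighted average sampling in many variables

The inequality to be studied is

$$c\,\|f\|_p\le\Big(\sum_jw_j|\psi_j(f)|^p\Big)^{1/p}\le C\,\|f\|_p, \tag{1.2}$$

where $w_j$ is the integral of the $j$-th member of a partition of unity attached to $X$, for instance the volume of the $j$-th Voronoi cell.

Most is known for point samples of functions with spectrum in $[-b,b]^d$. Let $\gamma$ be the Euclidean covering radius and put $\kappa=b\sqrt d\,\gamma$.

Beurling [7] showed that $\kappa<\pi/2$ suffices for sampling in the supremum norm, and the constant is sharp. Olevskii and Ulanovskii [14] gave a short proof, valid for all symmetric convex spectra, with the dimension-free bound $1/\cos\kappa$. In $L^2$ the picture is less complete. Gröchenig [12] obtained explicit constants in (1.2) in the sharp range when $d=1$, and in a smaller range when $d>1$. Adcock, Gataric and Hansen [1] proved (1.2) with $c=2-e^\kappa$ and $C=e^\kappa$ for

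$$\kappa<\log2 .$$

They also proved (1.2) under Beurling's condition, without an estimate for $c$. Adcock, Gataric and Romero [2] then supplied an explicit $c$ under that condition, but it depends on $d$. To our knowledge, no dimension-free lower bound was known for $\log2\le\kappa<\pi/2$.

We close this gap for the cube. The result holds in $L^p$ for $1<p<\infty$ and for arbitrary positive averages. In high dimensions it also holds for tensor powers of smooth shift-invariant spaces, with the bandwidth replaced by a univariate Bernstein constant (Theorem 3.1). Theorems 3.3 and 3.4 show in what sense $\pi/2$ is optimal. Section 3.2 gives a reconstruction algorithm, and Section 3.3 gives a replacement for (1.1) in tensor-product spaces.

The proof in the supremum norm examines $f$ near a maximum of $|f|$. In high dimensions, the neighborhoods of the maxima may carry a negligible part of $\|f\|_p^p$. We use instead the points where $\log|f|$ is touched from above by a nearly flat convex function. At most of these points, $f$ divided by a real exponential behaves as it would at a maximum. A Jacobian estimate shows that they carry a fixed fraction of $\|f\|_p^p$.

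Several ingredients are borrowed. Measuring a contact set through a Jacobian is the Alexandrov–Bakelman–Pucci method, as used for example in [15]. The inequality $\det(I+H)\le e^{\operatorname{tr}H}$ removes the dimension, as it does in [10], and we use the sup-convolutions familiar from [9]. Selecting points at which all derivatives obey Bernstein's inequality is an idea of Kovrijkine [13]. Lemma 4.3 is a quantitative form of the classical lemma on which [14] rests. The proofs are in Section 4.

## 2. Notations and preliminaries

Throughout, $1<p<\infty$ and $q=p/(p-1)$. We write $|u|_r$ for the $\ell^r$ norm on $\mathbb R^d$, and measure distances by

$$|u|_*=d^{1/p}|u|_q=\Big(\frac1d\sum_i|du_i|^q\Big)^{1/q}.$$

For $p=2$ this is $\sqrt d$ times the Euclidean norm. For $r\ge q$ we have $|u|_*\le d^{1-1/r}|u|_r$. Hence the sufficient conditions below also apply to $\ell^r$ balls, and in particular to cubes.

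### 2.1. Shift-invariant spaces

Let $W(L^1)$ be the space of functions $\phi$ on $\mathbb R$ with $\sum_k\sup_{[k,k+1]}|\phi|<\infty$. The space $V\ne\{0\}$ is of one of two types.

**(S)** $V=\{\sum_{\nu,k}c_{\nu k}\phi_\nu(\cdot-k):c\in\ell^p\}$, for finitely many $\phi_\nu\in C^2(\mathbb R)$ with $\phi_\nu,\phi_\nu',\phi_\nu''\in W(L^1)$. The shifts form a $p$-frame, that is, $\|(\langle g,\phi_\nu(\cdot-k)\rangle)_{\nu,k}\|_{\ell^p}\asymp\|g\|_p$ on $V$.

**(B)** $V$ consists of the functions in $L^p(\mathbb R)$ with spectrum in $[-b,b]$. We use the convention $\hat g(\xi)=\int g(x)e^{-ix\xi}dx$.

Let $V_d$ be the closure in $L^p(\mathbb R^d)$ of the algebraic tensor power $V^{\otimes d}$. In case (S) it is the shift-invariant space generated by the tensor products of the $\phi_\nu$. In case (B) it is the space of $L^p$ functions with spectrum in $[-b,b]^d$.

There is a function $\Theta\in L^1(\mathbb R)$ such that

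$$\sup_{|t|\le2}|g^{(k)}(x+t)|\le(\Theta*|g|)(x),\qquad g\in V,\quad k=0,1,2. \tag{2.1}$$

In case (B), write $g$ as its convolution with a fixed Schwartz function. In case (S), by [4, Theorem 1] there are $\tilde\phi_\nu\in W(L^1)$ with $g=\sum_{\nu,k}\langle g,\tilde\phi_\nu(\cdot-k)\rangle\phi_\nu(\cdot-k)$ on $V$. Differentiate this formula, and note that for $\phi,\tilde\phi\in W(L^1)$ the kernel $\sum_k|\phi(x-k)||\tilde\phi(y-k)|$ is dominated by an integrable function of $x-y$.

From now on, $B=\|\Theta\|_1$. Applying (2.1) in each variable shows that the elements of $V_d$ are continuous, and that $f\mapsto\sup_{|u|_*\le\rho}|f(\cdot+u)|$ is bounded from $V_d$ to $L^p$ for each fixed $d$ and $\rho$. It will therefore suffice to prove our inequalities on $V^{\otimes d}$.

**Definition 2.1.** The *Bernstein constant* $\sigma$ of $V$ is the least number such that

$$\big\|\sup_\alpha|g_\alpha'|\big\|_p\le\sigma\,\big\|\sup_\alpha|g_\alpha|\big\|_p \tag{2.2}$$

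for all finite families $(g_\alpha)$ in $V$. The *maximal mean frequency* of $V$ is

$$\omega=\sup_{g\in V,\ \|g\|_p=1}\Big|\int|g|^p\operatorname{Im}\frac{g'}g\Big|.$$

We have $0<\sigma\le B$ by (2.1), and $\omega\le\sigma$ by Hölder's inequality. By monotone convergence, (2.2) extends to countable families, and hence to families that depend continuously on finitely many parameters.

In case (B), M. Riesz's formula [8, Chapter 11] reads

$$g'(x)=\frac{4b}{\pi^2}\sum_{k\in\mathbb Z}\frac{(-1)^k}{(2k+1)^2}\,g\Big(x+\frac{(2k+1)\pi}{2b}\Big). \tag{2.3}$$

The absolute values of the coefficients add up to $b$, so $\sigma\le b$. The functions $e^{i\xi x}\varphi(\varepsilon x)$, with $\xi<b$, $\varphi$ real and band-limited, and $\varepsilon$ small, give $\omega\ge b$. Thus $\omega=\sigma=b$ in case (B).

### 2.2. Sampling schemes

**Definition 2.2.** A *scheme of radius* $\rho=\gamma+a$ consists of:

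1. a countable set $X=\{x_j\}\subset\mathbb R^d$;
2. measurable functions $\beta_j\ge0$ with $\sum_j\beta_j=1$, where $\beta_j$ vanishes outside $\{x:|x-x_j|_*\le\gamma\}$;
3. complex measures $\psi_j$ with $\int d\psi_j=1$ and total variation at most $M$, where $\psi_j$ is supported in $\{x:|x-x_j|_*\le a\}$.

The scheme is *positive* if all $\psi_j$ are probability measures.

Point samples are allowed, and $X$ need not be separated. Put

$$w_j=\int\beta_j,\qquad \mathrm A_Xf=\sum_j\psi_j(f)\beta_j,\qquad \operatorname{osc}_\rho f(x)=\sup_{|u|_*\le\rho}|f(x+u)-f(x)|.$$

## 3. Main results

### 3.1. Stability up to the critical radius

**Theorem 3.1.** *Let $V$ be of type (S) or (B), and let $0<\delta\le\frac12$. There are constants $C=C(V,p)$ and $d_0=d_0(V,p,\delta)$ with the following property. If $d\ge d_0$, then every positive scheme whose radius satisfies*

$$\sigma\rho\le(1-\delta)\frac\pi2 \tag{3.1}$$

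*obeys*

$$c\,\|f\|_p\le\|\mathrm A_Xf\|_p\le\Big(\sum_jw_j|\psi_j(f)|^p\Big)^{1/p}\le5\,\|f\|_p,\qquad f\in V_d, \tag{3.2}$$

*where $c=\exp(-C\delta^{-N})$ and $N=\max(7,4p-1)$. In case (B), one may take $d_0=1$, and $C$ depends only on $p$.*

The following special case extends the range $\kappa<\log 2$ of Section 1.1 to $\kappa<\pi/2$.

**Corollary 3.2.** *Let $d\ge1$ and $0<\delta\le\frac12$. Let $X\subset\mathbb R^d$ be locally finite, with Euclidean covering radius at most $(1-\delta)\pi/(2b\sqrt d)$, and let $w_j$ be the volumes of its Voronoi cells. Then, with an absolute constant $C$,*

$$e^{-C\delta^{-7}}\|f\|_2^2\le\sum_jw_j|f(x_j)|^2\le25\,\|f\|_2^2$$

*for all $f\in L^2(\mathbb R^d)$ with spectrum in $[-b,b]^d$.*

Define the *critical radius* $\rho^*(V)$ as the supremum of those $\rho$ for which the lower bound in (1.2) holds with a single $c>0$, for all large $d$ and all positive schemes of radius $\rho$. Theorem 3.1 gives $\rho^*(V)\ge\pi/(2\sigma)$. In the other direction we have:

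**Theorem 3.3.** *Let $V$ be of type (S) or (B) and closed under complex conjugation, and let $\rho\omega>\pi/2$. For each $d$ there are a function $f_d\in V_d$, a lattice $X$, and a partition of unity with $\beta_j$ vanishing outside $x_j+[-\rho/d,\rho/d]^d$, such that*

$$\|f_d\|_p^{-p}\sum_jw_j|f_d(x_j)|^p\to0\qquad(d\to\infty).$$

*Consequently $\pi/(2\sigma)\le\rho^*(V)\le\pi/(2\omega)$.*

**Theorem 3.4.** *In case (B), $\rho^*(V)=\pi/(2b)$. If $S_m$ is the space of cardinal splines of order $m\ge4$ in $L^p(\mathbb R)$, then $\sigma(S_m)\to\pi$ and $\omega(S_m)\to\pi$ as $m\to\infty$. Hence $\rho^*(S_m)\to\frac12$.*

For example, for tensor-product splines of high order in $L^2$, the critical Euclidean radius in high dimensions is close to $1/(2\sqrt d)$.

**Remark 3.1.** The choice of norm matters. For the cube, Beurling's theorem needs only that the $\ell^1$ covering radius be less than $\pi/(2b)$, and $|u|_1\le|u|_*$. Nevertheless, Theorem 3.1 fails for $\ell^1$ balls of any fixed radius $\gamma>0$.

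To see this, take $g\in V$ with $\|g\|_p=1$ that has a zero. Let $\lambda<1$ be the integral of $|g|^p$ over the points at distance more than $\gamma$ from the zeros of $g$. For $f=g^{\otimes d}$,

$$\int\min_{|u|_1\le\gamma}|f(x+u)|^p\,dx\le\lambda^d .$$

The construction at the end of Section 4.2 turns this into schemes with exponentially small lower constants. So Theorem 3.1 is not a formal consequence of the theorem in the supremum norm.

### 3.2. Reconstruction in the presence of noise

Let $p=2$, and define $\Psi_j\in V_d$ by $\langle f,\Psi_j\rangle=\psi_j(f)$ for $f\in V_d$. If $\psi_j$ has a density in $L^2$, then $\Psi_j$ is the orthogonal projection of that density onto $V_d$. Given data $(y_j)$ with $\sum w_j|y_j|^2<\infty$, consider the adaptive weights iteration of [11]:

$$f_0=0,\qquad f_{n+1}=f_n+\frac1{25}\sum_jw_j\big(y_j-\psi_j(f_n)\big)\Psi_j. \tag{3.3}$$

**Theorem 3.5.** *Under the hypotheses of Theorem 3.1 with $p=2$, the iterates (3.3) converge to some $f_\infty\in V_d$, and*

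$$\|f_n-f_\infty\|_2\le(1-c^2/25)^n\|f_\infty\|_2 .$$

*For every $f\in V_d$,*

$$\|f-f_\infty\|_2\le c^{-1}\Big(\sum_jw_j|y_j-\psi_j(f)|^2\Big)^{1/2}.$$

### 3.3. Convergence rate

The A-P algorithm of [5] is $f_{n+1}=f_n+\mathrm P\mathrm A_X(f-f_n)$. The next estimate allows signed or complex averages. For point samples in case (B) with $p=2$, it is the estimate of [1].

**Theorem 3.6.** *Let $V$ be of type (S) or (B) and let $d\ge1$. For every scheme of radius $\rho\le d^{1/p}$,*

$$\|f-\mathrm A_Xf\|_p\le\alpha\|f\|_p\quad(f\in V_d),\qquad \alpha=M\big(\exp(\sigma\rho+B\rho^2d^{-1/p})-1\big).$$

*In case (B), the term $B\rho^2d^{-1/p}$ and the restriction on $\rho$ may be dropped. If $p=2$, $\mathrm P$ is the orthogonal projection onto $V_d$, and $\alpha<1$, then the A-P algorithm converges with rate $\alpha$.*

Thus Euclidean radii of order $1/(M\sqrt d)$ suffice for the A-P algorithm in $L^2$.

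**Remark 3.2.** The A-P algorithm does not converge in the whole range (3.1), which is why (3.3) is needed. Take case (B) with $d=1$, point samples on $h\mathbb Z$, and $\beta_j=\mathbf 1_{[x_j+\rho-h,\,x_j+\rho)}$. For small $h$, the operator $\mathrm P\mathrm A_X$ acts on $V$ as a Fourier multiplier close to $e^{-i\rho\xi}$. If $b\rho>\pi/3$, then $I-\mathrm P\mathrm A_X$ has spectral radius greater than one.

**Remark 3.3.** We do not claim that the dependence of $c$ on $\delta$ is optimal, and we do not determine $\rho^*(S_m)$ for fixed $m$. The $\log2$ theorem of [1] also covers spectra in a Euclidean ball. Our proof uses the product structure and does not treat that case.

## 4. Proofs

### 4.1. Proof of Theorem 3.1

Let $f\in V^{\otimes d}$ be nonzero. In case (B) we dilate so that $b=\sigma=1$; then $B$ is an absolute constant. The letter $C$ denotes constants that depend only on $p$, $\sigma$ and $B$.

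For disjoint sets $I,J\subset\{1,\dots,d\}$ put $\partial_I=\prod_{i\in I}\partial_i$, $w^I=\prod_{i\in I}w_i$, and

$$F_{I,J}(x)=\sup_{t\in[-1,1]^J}|\partial_I\partial_J^2f(x+t)|,\qquad N_{k,l}=\Big(\frac{k!\,l!}{d^{k+l}}\sum_{|I|=k,\,|J|=l}F_{I,J}^p\Big)^{1/p}.$$

The sum has at most $d^{k+l}/(k!\,l!)$ terms.

**Lemma 4.1.** *Let $|w|_*\le r$. Then*

$$\Big|\sum_{|I|=k}w^I\partial_If\Big|\le\frac{r^k}{k!}N_{k,0}. \tag{4.1}$$

*If $r\le d^{1/p}$, then also*

$$\Big|f(\cdot+w)-\sum_Iw^I\partial_If\Big|\le\sum_{k\ge0,\ l\ge1}\frac{r^k\,(r^2d^{-1/p})^l}{k!\,l!}N_{k,l}, \tag{4.2}$$

$$\|\operatorname{osc}_rf\|_p\le\big(\exp(\sigma r+Br^2d^{-1/p})-1\big)\|f\|_p. \tag{4.3}$$

*In case (B), $\|\operatorname{osc}_rf\|_p\le(e^{\sigma r}-1)\|f\|_p$ for every $r$.*

*Proof.* By Hölder's inequality and $|w|_{2q}\le|w|_q\le rd^{-1/p}$,

$$\sum_{|I|=k,\,|J|=l}|w^I||w^J|^2F_{I,J}\le\frac{|w|_q^{k+2l}}{(k!\,l!)^{1/q}}\Big(\sum F_{I,J}^p\Big)^{1/p}\le\frac{r^k(r^2d^{-1/p})^l}{k!\,l!}N_{k,l}.$$

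The case $l=0$ gives (4.1). If $r\le d^{1/p}$, then $|w|_\infty\le1$. Translation by $w_ie_i$ equals $1+w_i\partial_i+w_i^2R_i$, where

$$R_iF(x)=\int_0^1(1-s)\,\partial_i^2F(x+sw_ie_i)\,ds.$$

Multiplying out these $d$ commuting operators gives (4.2).

Next, remove one index $i$ at a time from $I$ or $J$. With the other variables frozen, apply (2.2) or (2.1) in the variable $x_i$. This gives $\|F_{I,J}\|_p\le\sigma^{|I|}B^{|J|}\|f\|_p$. Hence $\|N_{k,l}\|_p\le\sigma^kB^l\|f\|_p$, and (4.3) follows.

In case (B) we use the full Taylor series. Hölder's inequality gives

$$|(w\cdot\nabla)^kf|\le|w|_*^k\Big(d^{-k}\sum_{i_1,\dots,i_k}|\partial_{i_1}\cdots\partial_{i_k}f|^p\Big)^{1/p}. \tag{4.4}$$

By (2.3), the last factor has norm at most $\sigma^k\|f\|_p$. □

We now introduce the convex function that will touch $\log|f|$. Let

$$\ell(v)=\tfrac1p\big((1+v^2)^{p/2}-1\big),$$

and let $\ell^*$ be its Legendre transform. Both functions are smooth, even and strictly convex, and both vanish at $0$. We have $\ell''(v)\asymp(1+|v|)^{p-2}$ and $1+|\ell'(v)|\asymp(1+|v|)^{p-1}$. Therefore $(\ell^*)''(s)\asymp(1+|s|)^{q-2}$. With $\nu=\min(q,2)$, it follows that

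$$\ell^*(s+t)-\ell^*(s)-(\ell^*)'(s)\,t\le C(1+|s|+|t|)^{q-\nu}|t|^\nu. \tag{4.5}$$

For $q\ge2$ this is Taylor's formula. For $q<2$ it holds because $(\ell^*)'$ is Hölder continuous of order $q-1$.

For a parameter $L\ge1$, put

$$k_d(t)=\frac Ld\,\ell^*\Big(\frac{dt}L\Big),\qquad K(u)=\sum_ik_d(u_i),\qquad \mathcal MF(x)=\sup_{u\in\mathbb R^d}e^{-K(u)}|F(x+u)|.$$

For fixed $L$ and $t\ne0$, the number $k_d(t)$ increases to infinity with $d$. Hence

$$\varepsilon_d:=\int_{\mathbb R}e^{-k_d}\to0\qquad(d\to\infty).$$

The next lemma says that Bernstein's inequality survives under $\mathcal M$.

**Lemma 4.2.** *We have $\|f\|_p\le\|\mathcal Mf\|_p<\infty$, and*

$$\|\mathcal MF_{I,J}\|_p\le(\sigma+B\varepsilon_d)^{|I|}\big(B(1+\varepsilon_d)\big)^{|J|}\|\mathcal Mf\|_p.$$

*In case (B), $\|\mathcal M\partial_{i_1}\cdots\partial_{i_k}f\|_p\le\sigma^k\|\mathcal Mf\|_p$ for arbitrary indices.*

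*Proof.* Let $(g_\alpha)$ be a continuously parametrized family in $V$, and put $G=\sup_\alpha|g_\alpha|$. Since $k_d(t)$ increases with $|t|$,

$$\sup_te^{-k_d(t)}|g_\alpha'(s+t)|\le|g_\alpha'(s)|+\int e^{-k_d(t)}|g_\alpha''(s+t)|\,dt .$$

By (2.2) and (2.1), the supremum over $\alpha$ has $L^p$ norm at most $(\sigma+B\varepsilon_d)\|G\|_p$.

Next, round $t$ towards zero to an integer $n$. By (2.1), for $k=0$ and $k=2$,

$$\sup_t\sup_{|t'|\le1}e^{-k_d(t)}|g_\alpha^{(k)}(s+t+t')|\le\sum_{n\in\mathbb Z}e^{-k_d(n)}(\Theta*G)(s+n).$$

The right side has norm at most $B(1+\varepsilon_d)\|G\|_p$. Using the case $k=0$ in each variable shows that $\mathcal Mf\in L^p$. Clearly $|f|\le\mathcal Mf$.

Now let $i\in I\cup J$, and let $I',J'$ be the sets obtained by deleting $i$. Freeze the coordinates $x_m$ with $m\ne i$. Consider the functions of $x_i$ given by

$$\exp\Big(-\sum_{m\ne i}k_d(u_m)\Big)\,\partial_{I'}\partial_{J'}^2f(x+u+t),\qquad u_i=0,\quad t\in[-1,1]^{J'}.$$

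They belong to $V$, because neither derivatives nor translations act on $x_i$. Their supremum $G$ is at most $\mathcal MF_{I',J'}$. Apply one of the two estimates above, and integrate over the frozen variables. This bounds $\|\mathcal MF_{I,J}\|_p$ by the required factor times $\|\mathcal MF_{I',J'}\|_p$. Induction gives the first estimate.

The estimate in case (B) follows from (2.3), since $\mathcal M$ is sublinear and commutes with translations. □

**Lemma 4.3.** *There is an absolute constant $C_0$ with the following property. Let $0<\delta\le\frac12$, let $\Lambda,D\ge1$, and put $R=C_0\Lambda D\delta^{-2}$. Suppose that $h$ is entire, that $h(0)=1$ and $\operatorname{Re}h'(0)=0$, and that*

$$|h(s+it)|\le\Lambda e^{(1+\delta/4)|t|+D|s|}\quad(s,t\in\mathbb R),\qquad |h(s)|\le1+\frac\delta{16}\quad(-R\le s\le R).$$

*Then $\operatorname{Re}h(s)\ge\delta/4$ for real $s$ with $|s|\le(1-\delta)\pi/2$.*

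*Proof.* Write $\zeta=s+it$. In each quadrant of the disc $|\zeta|<R$, the function

$$\log|h(\zeta)|-\log2\Lambda-(1+\delta/4)|t|$$

is subharmonic. It is at most $0$ on the two radii and at most $DR$ on the arc. The harmonic measure of the arc is

$$\frac2\pi\arctan\frac{4|st|/R^2}{1-|\zeta/R|^4},$$

which is at most $3|st|/R^2$ for $|\zeta|\le R/2$. With $\tau=1+\delta/2$ and $R_1=\delta R/(12D)$, we obtain

$$|h(\zeta)|\le2\Lambda e^{\tau|t|}\qquad(|\zeta|\le R_1).$$

Let $n$ be the largest integer with $(n+\frac12)\pi/\tau\le R_1$. On the circle of radius $(n+\frac12)\pi/\tau$, the quantity $|\sin\tau\zeta|e^{-\tau|t|}$ is bounded below by a positive absolute constant. Fix a real $s$ with $0<|s|\le(1-\delta)\pi/2$, and integrate $h(\zeta)/(\zeta(\zeta-s)\sin\tau\zeta)$ over this circle. With $\zeta_k=k\pi/\tau$, the residue theorem gives

$$h(s)=\frac{\sin\tau s}{\tau s}+\frac{\sin\tau s}\tau h'(0)-\sum_{0<|k|\le n}(-1)^kc_k\,h(\zeta_k)+O\Big(\frac\Lambda{R_1}\Big),$$

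where

$$c_k=\frac{s\sin\tau s}{\tau\zeta_k(\zeta_k-s)}>0 .$$

The same formula for $\cos\tau\zeta$ reads

$$\cos\tau s=\frac{\sin\tau s}{\tau s}-\sum_{0<|k|\le n} c_k+O(1/R_1).$$

In particular $\sum c_k\le2$ if $C_0$ is large. Taking real parts, we find

$$\operatorname{Re}h(s)\ge\cos\tau s-\delta/8-O(\Lambda/R_1).$$

Since $\tau|s|\le(1-\delta/2)\pi/2$, we have $\cos\tau s\ge\delta/2$. Finally, $\Lambda/R_1=12\delta/C_0$, so the last term is at most $\delta/8$ for large $C_0$. □

Define

$$m_\rho f(x)=\operatorname{dist}\big(0,\ \operatorname{conv}\{f(x+w):|w|_*\le\rho\}\big).$$

This is the smallest modulus of a positive average of $f$ over the ball of radius $\rho$ about $x$.

**Proposition 4.4.** *Under (3.1), and for $d\ge d_0$, we have $\|m_\rho f\|_p\ge\exp(-C\delta^{-N})\|f\|_p$ for all $f\in V_d$. In case (B) this holds for all $d$.*

*Proof.* Since $|m_\rho f-m_\rho g|\le\sup_{|w|_*\le\rho}|(f-g)(\cdot+w)|$, we may keep the assumption that $f\in V^{\otimes d}$ is nonzero. Set

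$$\Lambda=54/\delta,\qquad D=2+24B/\sigma,\qquad R=C_0\Lambda D\delta^{-2},\qquad L=C_1\delta^{-N},\qquad \eta=e^{-DR}\delta/32.$$

The constant $C_1$ is fixed in Step 2, independently of $d$.

*Step 1. Selection of contact points.* The function $f$ is bounded and continuous, and $K$ tends to infinity. So for each $x$ there is a *contact point* $y$, that is, a point with

$$0<\mathcal Mf(x)=e^{-K(y-x)}|f(y)|.$$

For any function $F$ we then have

$$\frac{|F(y)|}{|f(y)|}\le\frac{\mathcal MF(x)}{\mathcal Mf(x)}. \tag{4.6}$$

Let $\mu$ be the probability measure proportional to $(\mathcal Mf)^pdx$.

Consider first case (S). Define $a_{k,l}(x)$ by replacing $F_{I,J}$ with $\mathcal MF_{I,J}(x)/\mathcal Mf(x)$ in the formula for $N_{k,l}$. By (4.6), $N_{k,l}(y)\le a_{k,l}(x)|f(y)|$. Take $d$ so large that $B\varepsilon_d\le\sigma\delta/8$ and $R/\sigma\le d^{1/p}$. Lemma 4.2 gives

$$\|a_{k,l}\|_{L^1(\mu)}\le\|a_{k,l}\|_{L^p(\mu)}\le\big((1+\delta/8)\sigma\big)^k(2B)^l.$$

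With $r=R/\sigma$, put

$$S_1=\sum_{k\ge0}\frac{a_{k,0}}{((1+\delta/4)\sigma)^k},\qquad S_2=\sum_{k\ge0,\ l\ge1}\frac{r^k(r^2d^{-1/p})^l}{k!\,l!}\,a_{k,l},\qquad S_3=a_{1,0}+a_{0,1}.$$

Their $\mu$-integrals are at most

$$9/\delta,\qquad e^{2R}\big(\exp(2Br^2d^{-1/p})-1\big),\qquad 4B,$$

respectively. The middle one is at most $\eta/6$ once $d$ is large. By Markov's inequality, the set

$$\Omega=\{S_1\le\Lambda,\ S_2\le\eta,\ S_3\le24B\}$$

satisfies $\mu(\Omega)\ge\frac12$.

Let $x\in\Omega$, and let $y$ be a contact point for $x$. For $|\theta|_*=1/\sigma$ put

$$Z_\theta(\zeta)=f(y)^{-1}\sum_I\zeta^{|I|}\theta^I\partial_If(y).$$

Then $Z_\theta(0)=1$ and $Z_\theta'(0)=\theta\cdot\nabla f(y)/f(y)$. By (4.1) and (4.2),

$$|Z_\theta(\zeta)|\le\Lambda e^{(1+\delta/4)|\zeta|},\qquad \Big|Z_\theta(s)-\frac{f(y+s\theta)}{f(y)}\Big|\le\eta\quad(-R\le s\le R). \tag{4.7}$$

The bound on $S_3$ gives

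$$\Big(\frac1d\sum_i\Big|\frac{\partial_if(y)}{f(y)}\Big|^p\Big)^{1/p}+\Big(\frac1d\sum_i\Big|\frac{\partial_i^2f(y)}{f(y)}\Big|^p\Big)^{1/p}\le24B. \tag{4.8}$$

In case (B), take $Z_\theta(\zeta)=f(y+\zeta\theta)/f(y)$ and $S_2=0$. Define $S_1$ and $S_3$ by the same formulas, but now with

$$a_{k,0}=\frac{\big(d^{-k}\sum_{i_1,\dots,i_k}(\mathcal M\partial_{i_1}\cdots\partial_{i_k}f)^p\big)^{1/p}}{\mathcal Mf},\qquad a_{0,1}=\frac{\big(d^{-1}\sum_i(\mathcal M\partial_i^2f)^p\big)^{1/p}}{\mathcal Mf}.$$

By Lemma 4.2, these functions have norm at most $1$ in $L^p(\mu)$. Using (4.4) in place of (4.1), we again obtain $\mu(\Omega)\ge\frac12$, (4.7) and (4.8). No condition on $d$ is needed.

*Step 2. The values of $f$ near a selected point lie in a half-plane.* Put $u=y-x$ and $v=\nabla\log|f|(y)=\operatorname{Re}(\nabla f(y)/f(y))$. The function $\log|f|-K(\cdot-x)$ has a global maximum at $y$. Hence

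$$v=\nabla K(u),\qquad \nabla^2\log|f|(y)\le\nabla^2K(u), \tag{4.9}$$

and for all $w$,

$$\Big|\frac{f(y+w)}{f(y)}\Big|\le e^{v\cdot w+E(w)},\qquad E(w)=K(u+w)-K(u)-\nabla K(u)\cdot w.$$

The first relation in (4.9) says that $du_i/L=\ell'(v_i)$. By (4.8),

$$\frac1d\sum_i|du_i/L|^q\le\frac Cd\sum_i(1+|v_i|)^p\le C.$$

Apply (4.5) with $s=du_i/L$ and $t=dw_i/L$, average over $i$, and use Hölder's inequality. This gives

$$E(w)\le CL\,(|w|_*/L)^\nu\qquad(|w|_*\le L).$$

Now $R\le C\delta^{-3}$ and $N=(3\nu+1)/(\nu-1)$. We can therefore fix $C_1$ so that $L\ge\max(1,R/\sigma)$, and so that $E(w)\le\delta/64$ whenever $|w|_*\le R/\sigma$.

For $|\theta|_*=1/\sigma$, let $h(\zeta)=Z_\theta(\zeta)e^{-\zeta\,v\cdot\theta}$. Then $h(0)=1$ and $\operatorname{Re}h'(0)=0$. By (4.8), $|v\cdot\theta|\le24B/\sigma$. Together with (4.7), this gives the growth condition of Lemma 4.3. For $-R\le s\le R$,

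$$|h(s)|\le e^{\delta/64}+e^{DR}\eta\le1+\delta/16.$$

So $\operatorname{Re}h(s)\ge\delta/4$ for $|s|\le(1-\delta)\pi/2$. Using (4.7) once more, and (3.1), we conclude that

$$\operatorname{Re}\frac{f(y+w)}{f(y)}\ge c_1\delta\qquad(|w|_*\le\rho),\qquad c_1=e^{-2D}/8.$$

In particular,

$$m_\rho f(y)\ge c_1\delta\,|f(y)|\ge c_1\delta\,\mathcal Mf(x). \tag{4.10}$$

*Step 3. The selected points carry a fixed fraction of the norm.* On the open set $\{f\ne0\}$, define the $C^1$ map

$$T(y)=y-\frac Ld\Big(\ell'\big(\partial_i\log|f|(y)\big)\Big)_{i=1}^d.$$

If $x\in\Omega$ and $y$ is a contact point for $x$, then $x=T(y)$ by (4.9). Moreover $T'(y)=I-WH$, where

$$H=\nabla^2\log|f|(y),\qquad W=\frac Ld\operatorname{diag}\big(\ell''(v_i)\big)=(\nabla^2K(u))^{-1}.$$

By (4.9), the matrix $I-W^{1/2}HW^{1/2}$ is positive semidefinite. Since $\lambda\le e^{\lambda-1}$ for each of its eigenvalues,

$$0\le\det T'(y)\le\exp\Big(-\frac Ld\sum_i\ell''(v_i)H_{ii}\Big).$$

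With $z_i=|\partial_i^2f(y)/f(y)|$, we have

$$-H_{ii}=\operatorname{Re}\Big(\frac{\partial_if(y)}{f(y)}\Big)^2-\operatorname{Re}\frac{\partial_i^2f(y)}{f(y)}\le v_i^2+z_i.$$

Also $\ell''(v_i)(v_i^2+z_i)\le C(1+|v_i|^p+z_i^p)$. For $p\ge2$ this follows from Young's inequality. For $p<2$ it follows from $\ell''(v)\le C(1+|v|)^{p-2}\le C$. Thus (4.8) gives

$$0\le\det T'(y)\le e^{CL}. \tag{4.11}$$

Let $\Gamma$ be the Borel set of all $y$ with $f(y)\ne0$ that satisfy (4.11) and $m_\rho f(y)\ge c_1\delta\,\mathcal Mf(T(y))$. By (4.10) and (4.11), $\Omega\subset T(\Gamma)$. The area formula now yields

$$\tfrac12\|f\|_p^p\le\int_\Omega(\mathcal Mf)^p\le\int_\Gamma\mathcal Mf(T(y))^p\,\det T'(y)\,dy\le e^{CL}(c_1\delta)^{-p}\|m_\rho f\|_p^p.$$

Since $L=C_1\delta^{-N}$, the proposition follows. □

*Proof of Theorem 3.1.* If $\beta_j(x)>0$, then $\psi_j$ is supported in the ball of radius $\rho$ about $x$. For a positive scheme, convexity gives

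$$m_\rho f(x)^p\le|\mathrm A_Xf(x)|^p\le\sum_j\beta_j(x)|\psi_j(f)|^p\le\big(|f(x)|+\operatorname{osc}_\rho f(x)\big)^p.$$

Integrate, and apply Proposition 4.4 on the left and Lemma 4.1 on the right. Since $e^{\pi/2}<5$, the upper constant is at most $5$, after enlarging $d_0$ in case (S). □

Corollary 3.2 is case (B) with $p=2$, $\psi_j$ the point mass at $x_j$, and $\beta_j$ the indicator functions of the Voronoi cells, with ties broken by a fixed ordering.

### 4.2. Proof of Theorem 3.3

Choose $g\in V$ with $\|g\|_p=1$ such that $\omega_g=\int|g|^p\operatorname{Im}(g'/g)$ satisfies $\rho|\omega_g|>\pi/2$. Put $F=g^{\otimes d}$.

Under the probability measure $|F|^pdx$, the coordinates of $x$ are independent, each with law $|g|^p\,ds$. By (2.1), the functions $g'/g$ and $U=\sup_{|t|\le1}|g''(\cdot+t)|/|g|$ are integrable for this law. The mean of $g'/g$ is $i\omega_g$, because $\int(|g|^p)'=0$.

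For $|t|\le\rho\le d$, write $g(x_i+t/d)/g(x_i)=1+z_i(t)$. Then

$$\Big|z_i(t)-\frac td\,\frac{g'}g(x_i)\Big|\le\frac{\rho^2}{d^2}\,U(x_i).$$

By the law of large numbers, the following hold in probability as $d\to\infty$, uniformly for $|t|\le\rho$: the sum $\sum_iz_i(t)$ tends to $it\omega_g$, the sum $\sum_i|z_i(t)|$ stays bounded, and $\max_i|z_i(t)|$ tends to $0$. With $\mathbf 1=(1,\dots,1)$, it follows that

$$\sup_{|t|\le\rho}\Big|\frac{F(x+t\mathbf 1/d)}{F(x)}-e^{it\omega_g}\Big|\to0\quad\text{in probability}.$$

So, outside a set of probability $o(1)$, the argument of $F$ varies by more than $\pi$ along the segment $\{x+t\mathbf 1/d:|t|\le\rho\}$. Both $\operatorname{Re}F$ and $\operatorname{Im}F$ then vanish somewhere on that segment. Both belong to $V_d$, and one of them, $f_d$, has norm at least $\frac12$. Since $|f_d|\le|F|$, with $Q=[-\rho/d,\rho/d]^d$ we obtain

$$\int\min_{u\in Q}|f_d(x+u)|^p\,dx\to0. \tag{4.12}$$

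It remains to construct the scheme. Take $X=h\mathbb Z^d$ with $h$ small. Assign to each $x$ a point of $X\cap(x+Q)$ at which $|f_d|$ is smallest, breaking ties by a fixed ordering. Let $\beta_j$ be the indicator function of the set of points assigned to $x_j$. Then

$$\sum_jw_j|f_d(x_j)|^p=\int\min_{X\cap(x+Q)}|f_d|^p\,dx.$$

As $h\to0$, this tends to the integral in (4.12), by dominated convergence. Choosing $h=h(d)$ small enough proves the first assertion. The second follows because $|u|_*\le\rho$ on $Q$. □

### 4.3. Proof of Theorem 3.4

In case (B) we have $\omega=\sigma=b$, so Theorem 3.3 gives the assertion.

The space $S_m$ is generated by the B-spline $\phi_m$, with $\hat\phi_m(\xi)=((1-e^{-i\xi})/(i\xi))^m$. It is of type (S) for $m\ge4$. Since $\omega\le\sigma$, it suffices to show that $\limsup\sigma(S_m)\le\pi\le\liminf\omega(S_m)$.

Fix $0<\epsilon<\frac12$. Choose $\vartheta\in C_c^\infty(-\pi-\epsilon,\pi+\epsilon)$ whose $2\pi\mathbb Z$-translates add up to $1$. Choose $\chi\in C_c^\infty(-\pi-3\epsilon,\pi+3\epsilon)$ equal to $1$ on $[-\pi-2\epsilon,\pi+2\epsilon]$.

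Let $g$ be a finite combination of shifts of $\phi_m$; such functions are dense in $S_m$. Write $g=g_0+g_1$ with $\hat g_0=\chi\hat g$. Because $\xi^m\hat g(\xi)$ is $2\pi$-periodic, for $n=0,1$ we have

$$\widehat{g_1^{(n)}}(\xi)=\sum_{k\ne0}(\mu_{k,n}\hat g)(\xi-2\pi k),$$

where

$$\mu_{k,n}(\xi)=\big(i(\xi+2\pi k)\big)^n\big(1-\chi(\xi+2\pi k)\big)\,\vartheta(\xi)\Big(\frac\xi{\xi+2\pi k}\Big)^m.$$

On the support of $\mu_{k,n}$,

$$\Big|\frac\xi{\xi+2\pi k}\Big|\le\min\Big(\frac{\pi+\epsilon}{\pi+2\epsilon},\ \frac2{|k|}\Big).$$

Hence $\sum_k\|\mu_{k,n}\|_{C^1}\to0$ as $m\to\infty$. The $L^1$ norm of the inverse Fourier transform of $\mu_{k,n}$ is at most a constant times $\|\mu_{k,n}\|_{C^1}$. Therefore

$$|g_1|+|g_1'|\le\Theta_m*|g|,\qquad\|\Theta_m\|_1\to0,$$

with $\Theta_m$ independent of $g$. Apply (2.3) to $g_0=g-g_1$, and take suprema over a family. This gives

$$\sigma(S_m)\le(\pi+3\epsilon)(1+\|\Theta_m\|_1)+\|\Theta_m\|_1.$$

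So $\limsup\sigma(S_m)\le\pi$.

For $0<\xi<\pi$, Poisson summation gives

$$e_m(x):=\hat\phi_m(\xi)^{-1}\sum_ke^{ik\xi}\phi_m(x-k)=\sum_k\Big(\frac\xi{\xi+2\pi k}\Big)^me^{i(\xi+2\pi k)x}.$$

As $m\to\infty$, $e_m$ converges to $e^{i\xi x}$ uniformly, together with its first derivative. Truncate the first sum to $|k|\le n$ and let $n\to\infty$. We obtain

$$\omega(S_m)\ge\frac{\int_0^1|e_m|^p\operatorname{Im}(e_m'/e_m)}{\int_0^1|e_m|^p}.$$

The right side tends to $\xi$ as $m\to\infty$. Hence $\liminf\omega(S_m)\ge\pi$. □

### 4.4. Proof of Theorem 3.5

Let $\mathcal U:V_d\to\ell^2(w)$ be the map $f\mapsto(\psi_j(f))$. By (3.2), $c^2\le\mathcal U^*\mathcal U\le25$. The iteration (3.3) is

$$f_{n+1}=f_n+\tfrac1{25}\,\mathcal U^*(y-\mathcal Uf_n).$$

It therefore converges to $f_\infty=(\mathcal U^*\mathcal U)^{-1}\mathcal U^*y$ at the stated rate. Finally, $f_\infty-f=(\mathcal U^*\mathcal U)^{-1}\mathcal U^*(y-\mathcal Uf)$, and $\|(\mathcal U^*\mathcal U)^{-1}\mathcal U^*\|\le c^{-1}$. □

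### 4.5. Proof of Theorem 3.6

Since $\int d\psi_j=1$ and $\sum_j\beta_j=1$, we have $|f-\mathrm A_Xf|\le M\operatorname{osc}_\rho f$. Lemma 4.1 gives the estimate. For $p=2$, the errors of the A-P algorithm satisfy

$$f-f_{n+1}=\mathrm P(I-\mathrm A_X)(f-f_n),$$

and $\|\mathrm P\|=1$. □

## References

[1] B. Adcock, M. Gataric and A. C. Hansen. Weighted frames of exponentials and stable recovery of multidimensional functions from nonuniform Fourier samples. *Appl. Comput. Harmon. Anal.*, 42, 2017. arXiv:1405.3111.

[2] B. Adcock, M. Gataric and J. L. Romero. Computing reconstructions from nonuniform Fourier samples: universality of stability barriers and stable sampling rates. *Appl. Comput. Harmon. Anal.*, 46, 2019. arXiv:1606.07698.

[3] A. Aldroubi and H. Feichtinger. Exact iterative reconstruction algorithm for multivariate irregularly sampled functions in spline-like spaces: the $L^p$-theory. *Proc. Amer. Math. Soc.*, 126:2677–2686, 1998.

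[4] A. Aldroubi, Q. Sun and W.-S. Tang. $p$-frames and shift invariant subspaces of $L^p$. *J. Fourier Anal. Appl.*, 7:1–21, 2001.

[5] A. Aldroubi, Q. Sun and W.-S. Tang. Non-uniform average sampling and reconstruction in multiply generated shift-invariant spaces. *Constr. Approx.*, 20:173–189, 2004.

[7] A. Beurling. Local harmonic analysis with some applications to differential operators. In *Some Recent Advances in the Basic Sciences*, Vol. 1, pages 109–125. Yeshiva University, 1966.

[8] R. P. Boas. *Entire Functions.* Academic Press, 1954.

[9] S. G. Bobkov, I. Gentil and M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 80:669–696, 2001.

[10] D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.*, 161:257–269, 2002.

[11] H. G. Feichtinger, K. Gröchenig and T. Strohmer. Efficient numerical methods in non-uniform sampling theory. *Numer. Math.*, 69:423–440, 1995.

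[12] K. Gröchenig. Reconstruction algorithms in irregular sampling. *Math. Comp.*, 59:181–194, 1992.

[13] O. Kovrijkine. Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.*, 129:3037–3047, 2001.

[14] A. Olevskii and A. Ulanovskii. On Beurling's sampling theorem in $\mathbb R^n$. arXiv:1106.0576, 2011.

[15] O. Savin. Small perturbation solutions for elliptic equations. *Comm. Partial Differential Equations*, 32:557–578, 2007.
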